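# The Price of Missing Edges in Partial Identification of Policy Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu and Zhang (2026) bound policy values under network interference using a Lipschitz condition that involves graph distance. When the network is misreported, they widen the bounds by an amount that does not shrink with the sample size. We study how much of this loss is avoidable when mean outcomes lie in $[0,1]$, the smoothness parameters are fixed, and each edge is recorded independently with a known, fixed probability $q\in(0,1)$. Let $R$ be the number of hops over which smoothness is informative. Suppose only the graph distances are unknown and the degree bound satisfies $\log n\ll\Delta\le n^{o(1)}$. Then the minimax error for either endpoint is $n^{-\gamma+o(1)}$, where
$$\gamma=\tfrac12\min\Big\{1,\frac{q^R}{1-q^R}\Big\}.$$
The upper bound rests on an exact identity: under random edge loss, any family of paths of length at most $R$ survives like a random number of disjoint paths of length $R$. We also show that the result does not extend to overlap sets determined by the unknown graph or, when $R\ge2$, to sparse spurious edges. In both cases no estimator is uniformly consistent once $\Delta\gg\log^3n$, however small the fixed error rate.

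## 1 Introduction

When a target policy produces exposures that the logging policy never produces, its value is only partially identified. Khan, Saveski and Ugander (2024) derive closed-form bounds under Lipschitz smoothness. Wang, Liu and Zhang (2026), henceforth WLZ, extend these bounds to networks. They add $\lambda$ times the graph distance to the covariate metric, so that with Lipschitz constant $L$ each hop costs $L\lambda$.

These bounds depend on shortest paths, and recorded networks usually lack some edges. Theorem 4.5 of WLZ holds the overlap structure fixed and shows that an endpoint moves by at most $L\varepsilon_\lambda$, where $\varepsilon_\lambda$ is the largest change in the metric. Their Theorem B.5 adds terms for changes in the overlap sets, and their experiments delete or rewire edges at random.

However, a single missing edge already gives $\varepsilon_\lambda\ge\lambda$, so the guarantee does not improve as the network grows. Random errors might instead be corrected on average. This raises the question: *how accurately can the bounds for the true network be recovered from a randomly damaged copy?*

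If only direct neighbors matter, this is a version of the distinct elements problem, whose exponent is known (Polyanskiy, Suresh and Wu, 2017; Polyanskiy and Wu, 2019). Longer paths share edges, so the number that survive is not binomial and those results do not apply directly. We construct a randomized path count that does thin binomially, on every graph.

Our contributions, for bounded means and independent recording errors at known rates, are:

- We give a path count that is thinned with probability exactly $q^R$ when edges are thinned with probability $q$ (Theorem 3.1).
- When only distances are unknown, we show that uniformly consistent estimation is possible exactly when $\Delta^{R-1}=o(n)$. We find the minimax rate up to constants when $q^R>1/2$, and the minimax exponent for every $q$ when $\log n\ll\Delta\le n^{o(1)}$ (Corollary 4.3).
- When overlap is determined by the graph through $S$-hop exposures, we show that the minimax error for a full roll-out tends to $(1-L\lambda)/2$, provided $\Delta\gg\log^3n$ and $\Delta^{S-1}=o(n)$ (Theorem 4.4). Spurious edges also prevent consistency when $R\ge2$ and $\Delta\gg\log^3n$ (Theorem 4.5).

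## 2 Model and Notation

Let $G$ be an unknown simple graph on $\{1,\dots,n\}$ with maximum degree at most $\Delta$, where $\Delta\ge2$. For each exposure state $t$ in a finite set, let $\mathcal O_t$ be the set of nodes that can receive $t$ under the logging policy. Let $\pi_e(i,t)$ be the probability that node $i$ receives $t$ under the target policy. The mean outcomes $\mu_t(i)$ lie in $[0,1]$ and, for each $t$, are $L$-Lipschitz in the metric
$$d_\lambda(i,j)=\|X_i-X_j\|+\lambda\,d_G(i,j).$$
Nodes in different components are at infinite distance.

Our estimand is the lower endpoint of WLZ, with each node's bound clipped to the outcome range:
$$V^-=\frac1n\sum_{i,t}\pi_e(i,t)\,\ell_{i,t},\qquad \ell_{i,t}=\max_{j\in\mathcal O_t}\big(\mu_t(j)-Ld_\lambda(i,j)\big)_+ .\tag{1}$$
An empty maximum is zero. Since $\ell_{i,t}=\mu_t(i)$ on $\mathcal O_t$, formula (1) includes the identified part of the value. Replacing $\mu$ by $1-\mu$ transfers every result to the upper endpoint.

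Throughout, $L$ and $\lambda$ are fixed with $0<L\lambda<1$. Let $R\ge1$ be the largest integer with $L\lambda R<1$. Paths longer than $R$ do not affect (1).

*Assumption* 2.1 (Random edge loss). The recorded graph $\tilde G$ keeps each edge of $G$ independently with a known, fixed probability $q\in(0,1)$.

We write
$$\rho=q^R,\qquad \gamma=\frac12\min\Big\{1,\frac{\rho}{1-\rho}\Big\},\qquad m=\frac{n}{\Delta^{R-1}},$$
and consider two models for the remaining information.

*Model F* (Fixed overlap). The analyst knows $X$, all $\pi_e(i,t)$, all sets $\mathcal O_t$, and $\mu_t$ on $\mathcal O_t$.

*Model G* (Graph-determined overlap). The logging policy treats exactly the nodes outside a known ineligible set $\mathcal B$. The target policy treats everyone. Fix a truncation level $S\ge1$, and let the state $t^*$, in which all nodes within $S$ hops are treated, have its own bin. Then
$$\pi_e(i,t^*)=1,\qquad \mathcal O_{t^*}=\{j:d_G(j,\mathcal B)>S\}.$$
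The analyst knows $X$, $\mathcal B$, and the mean logged outcome $y_j\in[0,1]$ of every node. On $\mathcal O_{t^*}$ we have $y_j=\mu_{t^*}(j)$.

The minimax risks $\mathcal R_F$ and $\mathcal R_G$ are $\inf_{\hat V}\sup\mathbb E|\hat V-V^-|$. The supremum runs over all instances of the model with maximum degree at most $\Delta$, and estimators may be randomized. Constants $c,C>0$ depend only on the fixed parameters and may change between occurrences.

**Discussion of assumptions.** Model F is the setting of WLZ's Theorem 4.5. Model G is an instance of the changing overlap described in their Remark 4.6. Both remove outcome noise in order to isolate the effect of network error. In all our lower-bound constructions the law of logged treatments and outcomes does not depend on $G$, so additional logged data would not help.

## 3 Framework

**A path count that thins exactly.** Let $\mathcal F$ be a family of nonempty subsets of a finite set $E$, each of size at most $R$. Fix an order on $\mathcal F$ and on the elements of each member. In our application $E$ consists of the pairs of nodes and $\mathcal F$ consists of paths. For $H\subseteq E$, let $H_z$ keep each element of $H$ independently with probability $z$.

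---

**Algorithm 1** Randomized path count $K(H)$

Draw independent $U_1,U_2,\dots$ uniform on $(0,1)$ and $J_1,J_2,\dots$ uniform on $\{1,\dots,R\}$. For $a=1,2,\dots$:

1. If the current $H$ contains no member of $\mathcal F$, return $a-1$.
2. Let $P_a$ be the first member of $\mathcal F$ contained in the current $H$.
3. If $J_a\le|P_a|$, let $e$ be the $J_a$-th element of $P_a$. Delete $e$ from $H$ if $U_a<U_b$ for every $b<a$ with $e\in P_b$.

---

**Theorem 3.1** (Reduction to disjoint paths). *The count $K(H)$ is almost surely finite, and it is zero exactly when $H$ contains no member of $\mathcal F$. For every $z\in(0,1)$,*
$$\mathbb P(H_z\text{ contains no member of }\mathcal F)=\mathbb E\,(1-z^R)^{K(H)}.\tag{2}$$
*Consequently, $K(H_q)$ has the mixed binomial law $\mathrm{Bin}(K(H),q^R)$.*

The right side of (2) is the probability that $K(H)$ disjoint paths of length $R$ all fail. The members of $\mathcal F$ may intersect arbitrarily.

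**Undoing the thinning.** It remains to estimate whether the count was zero before thinning. Put $r_\rho(m)=m^{-1/2}$ if $\rho>1/2$, and $r_\rho(m)=(\log m/m)^\gamma$ otherwise. The next lemma is a damped form of the weights used in lossy population recovery (Polyanskiy, Suresh and Wu, 2017).

**Lemma 3.2** (Weights). *For $m\ge3$ there are numbers $A,\delta\ge0$ and $\alpha\in(0,1)$, and a real function $g$ vanishing beyond $C\log^2m$, such that for all integers $k\ge0$,*
$$|g(k)|\le A\alpha^k,\qquad \big|\mathbb E\,g(\mathrm{Bin}(k,\rho))-\mathbf 1\{k=0\}\big|\le\delta,\qquad \delta+\frac{A}{\sqrt{m(1-\alpha)}}\le Cr_\rho(m).$$

**Proposition 3.3** (Averages of path events). *Fix any integer $R\ge1$, define $\rho$ and $m$ as above, and suppose $m\ge3$. Let the pairs $(a_i,\mathcal F_i)$ be independent of each other and of $\tilde G$. Here $a_i\in[0,1]$, and $\mathcal F_i$ is a family of paths in the complete graph that start at $i$ and have between $1$ and $R$ edges. Let $K_i$ be independent runs of Algorithm 1 for these families, and set*
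$$\Psi=\frac1n\sum_i\mathbb E\big[a_i\mathbf 1\{G\text{ contains no member of }\mathcal F_i\}\big],\qquad \hat\Psi=\frac1n\sum_ia_i\,g(K_i(\tilde G)).$$
*Under Assumption 2.1, $\mathbb E(\hat\Psi-\Psi)^2\le Cr_\rho(m)^2$.*

**The endpoint estimator.** In Model F, draw $t_i\sim\pi_e(i,\cdot)$ and $u_i$ uniform on $(0,1)$, all independently. Set $a_i=0$ if $i\in\mathcal O_{t_i}$ and $\mu_{t_i}(i)>u_i$, and $a_i=1$ otherwise. Let $\mathcal F_i$ contain each path $P$ from $i$ to a node $j\in\mathcal O_{t_i}\setminus\{i\}$ such that
$$\mu_{t_i}(j)-L\|X_i-X_j\|-L\lambda|P|>u_i .$$
These paths have at most $R$ edges. We have $\ell_{i,t_i}\le u_i$ exactly when $a_i=1$ and $G$ contains none of them. Hence $V^-=1-\Psi$, and we define $\hat V^-=1-\hat\Psi$.

Order paths by end node, then by length, then lexicographically. Each round of Algorithm 1 is then one breadth-first search of depth $R$. Since $g$ vanishes beyond $C\log^2m$, each node needs $O(\log^2m)$ rounds.

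## 4 Theoretical Analysis

**Finite-sample upper bound.** Proposition 3.3 immediately gives the following.

**Theorem 4.1** (Recovery of the endpoint). *In Model F under Assumption 2.1, if $m\ge3$, then*
$$\big(\mathbb E(\hat V^--V^-)^2\big)^{1/2}\le Cr_\rho(m).$$

**Minimax lower bounds.** The slowdown below $\rho=1/2$ affects every estimator.

**Theorem 4.2** (Lower bounds). *In Model F under Assumption 2.1, the following hold for all large $n$, even if $G$ is known to be a forest.*

1. *$\mathcal R_F\ge c\min\{1,m^{-1/2}\}$.*
2. *If $\rho<1/2$, there is $\epsilon_0>0$ such that, whenever $1/\log n\le\epsilon\le\epsilon_0$ and $\Delta\ge C\epsilon^{-3}\log n$,*
$$\mathcal R_F\ge c\,n^{-\gamma-C\epsilon}/\log^5n .$$

Part 2 needs more than the known bound for binomial counts, because a broken path leaves visible fragments. The proof adds decoy fragments that mask this information. Taking $\epsilon=\max\{1/\log n,(C\log n/\Delta)^{1/3}\}$ and combining the two theorems gives our main rate result.

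**Corollary 4.3** (Minimax rates). *In Model F under Assumption 2.1:*

1. *$\mathcal R_F\to0$ if and only if $\Delta^{R-1}=o(n)$.*
2. *If $q^R>1/2$, then $\mathcal R_F\asymp\min\{1,\sqrt{\Delta^{R-1}/n}\}$.*
3. *If $\Delta/\log n\to\infty$ and $\Delta=n^{o(1)}$, then $\mathcal R_F=n^{-\gamma+o(1)}$.*

**Limits of robustness.** With fixed overlap and $\Delta^{R-1}=o(n)$, the constant $L\varepsilon_\lambda$ can thus be replaced by a vanishing error. No such improvement is available for changing overlap sets.

**Theorem 4.4** (Graph-determined overlap). *In Model G under Assumption 2.1, if $\Delta/\log^3n\to\infty$, then $\liminf_n\mathcal R_G\ge(1-L\lambda)/2$. If also $\Delta^{S-1}=o(n)$, then*
$$\lim_{n\to\infty}\mathcal R_G=\frac{1-L\lambda}{2}.$$

The limit does not depend on $q$. The proof splits each node's bound at height $1-L\lambda$. The part above that height depends only on the node's own overlap status and can be estimated. For the part below it, which contains everything borrowed from other nodes, a constant guess suffices to attain the limit.

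**Theorem 4.5** (Spurious edges). *Consider Model F with $R\ge2$ and any fixed $q\in(0,1]$. Suppose each non-edge is also recorded, independently, with probability $\zeta/n$ for a fixed $\zeta>0$. If $\Delta/\log^3n\to\infty$, the minimax risk has limit inferior at least $(1-2L\lambda)/2$.*

## 5 Examples

**The plug-in endpoint is inconsistent.** Match $n/2$ non-overlap nodes to $n/2$ overlap nodes with mean one and identical covariates, and let the target policy assign that exposure state to everyone. Computing (1) on $\tilde G$ has bias $-(1-q)(1-L\lambda)/2$ at every sample size. The error of $\hat V^-$ tends to zero.

**Size of the exponent.** The table evaluates $\gamma$ at the deletion rates used in the experiments of WLZ. The entries come from the formula and describe worst-case graphs.

| Edges lost | $R=3$ | $R=5$ | $R=10$ | $R=20$ |
|---|---|---|---|---|
| 5% | 0.500 | 0.500 | 0.500 | 0.279 |
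| 10% | 0.500 | 0.500 | 0.268 | 0.069 |
| 20% | 0.500 | 0.244 | 0.060 | 0.006 |

A smaller hop cost narrows the identified interval, but it increases $R$ and can make the endpoints much harder to recover.

## 6 Conclusion

Random edge loss can be corrected when it affects only the metric and degrees are moderate, with a change of exponent at $q^R=1/2$. It cannot be corrected uniformly when it also affects overlap and degrees may be much larger than $\log^3n$. We leave open the logarithmic factors for $q^R\le1/2$, and the exponent for $q^R<1/2$ outside the degree range of Corollary 4.3.

# A Related Work

**Partial identification and network error.** The estimand and the robustness question come from WLZ, who build on Khan et al. (2024). Li, Sussman and Kolaczyk (2021) correct exposure-based estimators for noisy edges. The preprint *Graph Misspecification in Network Interference* (arXiv:2612.17582) adapts a balancing estimator to random edge subsampling. Schröder et al. (2026) give bounds under misspecified exposure mappings. Our target differs from theirs in being a nonlinear function of shortest-path distances.

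**Population recovery.** The exponent $\frac12\min\{1,\rho/(1-\rho)\}$ for independent binomial counts is due to Polyanskiy, Suresh and Wu (2017), with related independent work by De, O'Donnell and Servedio (2017). Polyanskiy and Wu (2019) establish it for distinct elements. These results essentially give the exponent for $R=1$. The complex-analytic ideas in Lemmas 3.2 and B.1 come from this literature, and the unbiased weights go back to Goodman (1949). What we add for $R\ge2$ is the exact reduction for intersecting paths, the variance bound for shared edges, and the decoy construction.

Lemma B.3 is a variant of the $\exp(N^{1/3})$ lower bound for noisy population recovery in the two 2017 papers. We prove it with the dual polynomial for OR of Špalek (2008) and Bun and Thaler (2013). The new step in the lower bounds of Theorems 4.4 and 4.5 is the embedding into policy evaluation.

**Sampled graphs.** Frank (1978) and Klusowski and Wu (2018) estimate component counts under vertex sampling, for classes such as forests and chordal graphs. Proposition 3.3 needs only a degree bound. The left side of (2) is also the subject of Janson's inequality and its refinements (Mousset et al., 2017), which approximate it. We are not aware of an earlier statement of the exact mixture representation.

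# B Proofs and Auxiliary Results

## B.1 Proof of Theorem 3.1

**Step 1: Termination.** The events $\{U_a=\min_{b\le a}U_b,\ J_a=1\}$ are independent and have probabilities $1/(aR)$. Almost surely infinitely many occur. Each causes a deletion if the algorithm is still running, so $K=K(H)$ is finite. The description of $\{K=0\}$ is immediate.

**Step 2: A martingale.** Fix $z\in(0,1)$. After $a$ rounds, give each remaining element the level
$$x_e=\min\{U_b^{1/R}:b\le a,\ e\in P_b\},$$
with $x_e=1$ if $e$ has not been used. Set $Z_a=0$ if $U_b\le z^R$ for some $b\le a$. Otherwise every level exceeds $z$. In that case, include each remaining $e$ independently with probability $z/x_e$, and let $Z_a$ be the probability that the resulting set contains no member of $\mathcal F$. Keep $Z_a$ constant after round $K$.

We claim that $(Z_a)$ is a martingale. It suffices to condition on a history with $K>a$ and $U_b>z^R$ for all $b\le a$. This history determines $P=P_{a+1}$.

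Independently draw $\xi_1,\dots,\xi_R$ uniform on $(0,1)$ and, for each remaining $e$, $W'_e$ uniform on $(0,x_e)$. Put $W_e=\xi_j$ if $e$ is the $j$-th element of $P$ and $\xi_j<x_e$. Put $W_e=W'_e$ in all other cases. The $W_e$ are independent and uniform on $(0,x_e)$. So $Z_a$ is the probability that $\mathcal W=\{e:W_e\le z\}$ contains no member of $\mathcal F$.

Let $x=\max_j\xi_j$, attained at index $J$. The pair $(x^R,J)$ has the law of $(U_{a+1},J_{a+1})$, so we may use it to run the next round. Now condition on $(x,J)$.

If $x\le z$, then $P\subseteq\mathcal W$ and $Z_{a+1}=0$. If $x>z$, the $\xi_j$ with $j\ne J$ are independent and uniform on $(0,x)$. The $W_e$ remain independent, with the following laws.

- An element outside $P$ is unaffected.
- An element of $P$ in position $j\ne J$ has $W_e$ uniform on $(0,\min\{x,x_e\})$, which matches its new level.
- The element in position $J$, if there is one, has $W_e=x>z$ when $x<x_e$. This is exactly when the algorithm deletes it. Otherwise $W_e=W'_e$ and its level is unchanged.

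In every case, $Z_{a+1}$ is the conditional probability that $\mathcal W$ contains no member of $\mathcal F$. Averaging over $(x,J)$ proves the claim.

**Step 3: The identity.** The initial value $Z_0$ is the left side of (2). At termination no member remains, so $Z_K=\mathbf 1\{U_b>z^R\text{ for all }b\le K\}$. Bounded convergence gives $Z_0=\mathbb EZ_K$.

The event $\{K=k\}$ depends only on $J_1,\dots,J_k$ and the relative ranks of $U_1,\dots,U_k$. It is therefore independent of $\min_{b\le k}U_b$. Hence $\mathbb EZ_K=\sum_k\mathbb P(K=k)(1-z^R)^k$, which is (2).

**Step 4: Thinning.** The set $(H_q)_z$ has the law of $H_{qz}$. Applying (2) twice, with $u=1-z^R$, gives
$$\mathbb E\,u^{K(H_q)}=\mathbb E\,(1-q^R+q^Ru)^{K(H)},\qquad 0<u<1 .$$
These are the generating functions of the two laws in the statement. ∎

## B.2 Proof of Lemma 3.2

If $\rho>1/2$, take $g(k)=(1-1/\rho)^k$, with $A=1$, $\alpha=(1-\rho)/\rho$ and $\delta=0$.

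If $\rho\le1/2$, put
$$\alpha=1-\frac1{\log m},\qquad \tau=\sqrt{\frac{\log m}{m}},\qquad \rho'=\frac{\alpha\rho}{1-\rho+\alpha\rho}<\frac12,\qquad \theta=\frac{\rho'}{1-\rho'}=2\alpha\gamma .$$
Let $\beta=2\theta\log(1/\tau)$ and $s=1/(2\rho')>1$. Let $\omega$ be harmonic measure at the point $1$ for the strip $1/2<\operatorname{Re}w<s$. Define
$$g_0(j)=\int_{\operatorname{Re}w=s}\Big(1-\frac1{\rho'w}\Big)^je^{\beta(w-1)}\,d\omega(w),$$
which is real by symmetry. On this line $|1-1/(\rho'w)|=1$, so $|g_0|\le e^{\beta(s-1)}=\tau^{\theta-1}$.

The function $F_k(w)=(1-1/w)^ke^{\beta(w-1)}$ is bounded and analytic on the closed strip. Thus $\int F_k\,d\omega=F_k(1)=\mathbf 1\{k=0\}$. The right boundary line contributes $\mathbb E\,g_0(\mathrm{Bin}(k,\rho'))$. On the left line $|F_k|=e^{-\beta/2}=\tau^\theta$. So $g_0$ has bias at most $\tau^\theta$ at parameter $\rho'$.

Set $g(j)=\alpha^jg_0(j)$. Then
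$$\mathbb E\,g(\mathrm{Bin}(k,\rho))=(1-\rho+\alpha\rho)^k\,\mathbb E\,g_0(\mathrm{Bin}(k,\rho')),$$
so we may take $A=\tau^{\theta-1}$ and $\delta=\tau^\theta$. Moreover,
$$\frac{A}{\sqrt{m(1-\alpha)}}=\tau^\theta\le e^{1/2}\tau^{2\gamma}=e^{1/2}r_\rho(m).$$

In both cases $A\alpha^k\le1/m$ for $k>C\log^2m$. Setting $g$ to zero there adds at most $1/m\le r_\rho(m)$ to $\delta$. ∎

## B.3 Proof of Proposition 3.3

**Step 1: Bias.** Condition on $(a_i,\mathcal F_i)$. Theorem 3.1 and Lemma 3.2 give $|\mathbb E\hat\Psi-\Psi|\le\delta$.

**Step 2: The effect of one edge.** Let $\Xi$ collect the pairs $(a_i,\mathcal F_i)$ and the random inputs of all runs. Fix $\Xi$, and for $e\in\tilde G$ put
$$D_{ie}=a_i\,\big|g(K_i(\tilde G))-g(K_i(\tilde G-e))\big|.$$
If run $i$ on $\tilde G$ never selects a path through $e$, the two runs coincide and $D_{ie}=0$. If it first selects such a path in round $a$, they coincide for $a-1$ rounds. Both counts are then at least $a-1$, so $D_{ie}\le2A\alpha^{a-1}$. Each round uses at most $R$ edges, and therefore
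$$\sum_eD_{ie}^2\le\frac{4RA^2}{1-\alpha}.$$
Also, $D_{ie}\neq0$ requires $i$ to be within $R-1$ hops of an endpoint of $e$. There are at most $4\Delta^{R-1}$ such nodes.

**Step 3: Variance.** The Efron–Stein inequality for independent Bernoulli($q$) edges states that
$$\operatorname{Var}F(\tilde G)\le(1-q)\,\mathbb E\sum_{e\in\tilde G}\big(F(\tilde G)-F(\tilde G-e)\big)^2.$$
With Cauchy–Schwarz and Step 2, it gives
$$\operatorname{Var}(\hat\Psi\mid\Xi)\le\frac{4\Delta^{R-1}}{n^2}\,\mathbb E\Big[\sum_{i,e}D_{ie}^2\,\Big|\,\Xi\Big]\le\frac{16RA^2}{m(1-\alpha)}.$$
Finally, $\mathbb E[\hat\Psi\mid\Xi]$ is an average of $n$ independent terms bounded by $A$, so its variance is at most $A^2/n$. The mean squared error is thus at most $\delta^2+17RA^2/(m(1-\alpha))$, and Lemma 3.2 completes the proof. ∎

## B.4 Proof of Theorem 4.2

Designate disjoint sets of *sources* and *anchors*. Take $X\equiv0$ and a single spillover bin, so that a node's state is its own treatment and overlap does not depend on $G$. The logging policy treats each anchor with probability $1/2$ and nobody else. The target policy treats exactly the sources. Untreated outcomes are $0$ and treated anchors have outcome $1$. For every graph,
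$$V^-=\frac1n\sum_{i\text{ source}}\big(1-L\lambda\,d_G(i,\text{anchors})\big)_+ .\tag{3}$$
Write $\kappa=1-L\lambda R>0$. Nodes unused by a construction are isolated.

### Part 1

If $R\ge2$, let $b=\min\{\Delta-1,\lfloor(n/(R+1))^{1/(R-1)}\rfloor\}$. If $R=1$, let $b=1$. Put $W=b^{R-1}$, so that $W\ge c\min\{\Delta^{R-1},n\}$.

Take $M=\lfloor n/((R+1)W)\rfloor\ge1$ complete $b$-ary trees of depth $R-1$, whose deepest nodes are the sources. Join each root to its own anchor independently with probability $1/2$. By (3), $V^-$ is $\kappa W/n$ times the number of these joining edges.

The number $J$ of roots with no recorded joining edge has law $\mathrm{Bin}(M,1-q/2)$. Given $\tilde G$, the number of unrecorded joining edges has law $\mathrm{Bin}(J,(1-q)/(2-q))$. Its mean absolute distance from any constant is at least $c\sqrt J$. Since $\mathbb E\sqrt J\ge\mathbb EJ/\sqrt M\ge\sqrt M/2$, the Bayes risk is at least $cW\sqrt M/n\ge c\sqrt{W/n}$. ∎

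### Part 2

Let $b_{kj}=\mathbb P(\mathrm{Bin}(k,\rho)=j)$, take $\epsilon_0\le1/2$, and set
$$d=\lceil\epsilon^{-1}\log n\rceil,\qquad d'=\lceil2d/\rho\rceil,\qquad N=d'+\lceil\epsilon^{-3}\log n\rceil .$$
Then $N\le\Delta$ and $N\le C\log^4n$.

**Lemma B.1** (A sequence that thinning nearly erases). *There are real $c_0,\dots,c_d$ such that, with $\tilde c_j=\sum_kc_kb_{kj}$,*
$$\sum_kc_k=0,\qquad\sum_k|c_k|\le1,\qquad c_0\ge\frac\epsilon8n^{-\gamma-\epsilon},\qquad\sum_j\tilde c_j^2\le\frac1{4n}.$$

*Proof.* Put $x_0=(1-\epsilon)(1-2\rho)$ and $\beta=\frac{1-x_0}{2(1+x_0)}\log n$. The map $x\mapsto(1-x)/(1+x)$ is 2-Lipschitz on $[0,1]$ and equals $2\gamma$ at $1-2\rho$. Hence $\beta\le(\gamma+\epsilon)\log n$.

The function
$$\Phi(u)=\exp\Big(-\beta\,\frac{1+u}{1-u}\Big)=\sum_kh_ku^k$$
is bounded by one on the unit disk, so $|h_k|\le1$. Define
$$f(u)=\sum_{k\le d}c_ku^k=\frac\epsilon8(1-u)\sum_{k<d}h_k(1-\epsilon)^ku^k .$$
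The first three claims follow directly.

On the disk with diameter $[x_0,1]$ we have $\operatorname{Re}\frac{1+u}{1-u}\ge\frac{1+x_0}{1-x_0}$, and so $|\Phi|\le n^{-1/2}$. If $|u-(1-\rho)|\le\rho$, then $(1-\epsilon)u$ lies in that disk. Since $\sum_{k\ge d}(1-\epsilon)^k\le1/(\epsilon n)$, such $u$ satisfy
$$|f(u)|\le\frac\epsilon4\Big(\frac1{\sqrt n}+\frac1{\epsilon n}\Big)\le\frac1{2\sqrt n}.$$
The $\tilde c_j$ are the coefficients of $f(1-\rho+\rho u)$, so Parseval's identity gives the last claim. ∎

A *spider* consists of one source and $N$ otherwise disjoint legs. Each leg is a path of $R$ potential edges ending at its own anchor. Its state is the subset of these edges that is present, and $*$ denotes the full subset. The source contributes $\kappa/n$ to (3) if some leg is full, and zero otherwise.

Let $\mathsf T$ denote edge thinning, acting on signed measures. Let $\|\cdot\|$ denote total absolute mass, and let $\operatorname{Sym}$ average over permutations of the legs.

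**Lemma B.2** (Decoys). *There are signed measures $\Sigma_0,\dots,\Sigma_{d'}$ on spider states, each of total mass one, and probability measures $\mathsf Q_j$ with disjoint supports, such that*
$$\Sigma_k(\text{no full leg})=\mathbf 1\{k=0\},\qquad\Sigma_k\mathsf T=\sum_jb_{kj}\mathsf Q_j,\qquad\|\Sigma_k\|\le\Lambda:=\sqrt2\,n^{C\epsilon}.$$

*Proof.* Let $\nu$ be uniform on the non-full states of one leg. On signed measures supported on these states, $\mathsf T$ preserves total mass and is triangular with positive diagonal, hence invertible. The measure $\rho\delta_*+(1-\rho)\nu\mathsf T-\delta_*\mathsf T$ is supported on these states and has total mass zero. So there is a signed measure $\eta$ on them, of total mass zero, with
$$(\delta_*+\eta)\mathsf T=\rho\delta_*+(1-\rho)\nu\mathsf T .$$
Define
$$\Sigma_k=\operatorname{Sym}\big((\delta_*+\eta)^{\otimes k}\otimes\nu^{\otimes(N-k)}\big),\qquad\mathsf Q_j=\operatorname{Sym}\big(\delta_*^{\otimes j}\otimes(\nu\mathsf T)^{\otimes(N-j)}\big).$$
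Under $\mathsf Q_j$ exactly $j$ legs are full, so the supports are disjoint. The first identity holds because $\eta$ has mass zero. The second is the binomial theorem.

For the norm, expand
$$\Sigma_k=\sum_l\binom kl\operatorname{Sym}\big(\delta_*^{\otimes(k-l)}\otimes\eta^{\otimes l}\otimes\nu^{\otimes(N-k)}\big).$$
The function $\phi=d\eta/d\nu$ has mean zero, and its $L^2(\nu)$ norm $\sigma$ depends only on $q$ and $R$. In term $l$, first symmetrize over the last $N-k+l$ legs. On those legs the resulting density with respect to the product of $\nu$ is
$$\binom{N-k+l}{l}^{-1}\sum_{|I|=l}\prod_{i\in I}\phi_i .$$
The products are orthogonal, so this density has $L^1$ norm at most
$$\sigma^l\binom{N-k+l}{l}^{-1/2}\le\frac{\sigma^l\sqrt{l!}}{(N-k)^{l/2}}.$$
Further symmetrization cannot increase the norm. With $x=\sigma d'/\sqrt{N-d'}$, Cauchy–Schwarz gives
$$\|\Sigma_k\|\le\sum_l\frac{x^l}{\sqrt{l!}}\le\Big(\sum_l\frac{(2x^2)^l}{l!}\Big)^{1/2}\Big(\sum_l2^{-l}\Big)^{1/2}=\sqrt2\,e^{x^2}.$$
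Finally, $x^2\le C\epsilon\log n$. ∎

**Step 1: Two priors.** Let $\Gamma=\sum_kc_k\Sigma_k$. It has total mass zero and satisfies
$$\|\Gamma\|\le\Lambda,\qquad\Gamma(\text{no full leg})=c_0,\qquad\Gamma\mathsf T=\sum_{j\le d}\tilde c_j\mathsf Q_j .$$
Choose a probability measure $\Pi_0$ with
$$\Pi_0\ge\frac1{2\Lambda}\Big(|\Gamma|+\frac1{d'+1}\sum_{k\le d'}|\Sigma_k|\Big).$$
This is possible because the right side has mass at most one. Then $\Pi_1=\Pi_0+\Gamma/(2\Lambda)$ is also a probability measure. Under prior $a\in\{0,1\}$, the graph consists of $M=\lfloor n/(1+RN)\rfloor$ independent spiders with law $\Pi_a$. It is a forest with maximum degree at most $N$.

**Step 2: The recorded graphs are close.** A sequence of Bernoulli partial sums that reaches $d$ visits every $j\le d$. Hence, for $j\le d$,
$$\sum_{k\le d'}b_{kj}\ge\mathbb P(\mathrm{Bin}(d',\rho)\ge d)\ge\tfrac12,$$
where the last step is Chebyshev's inequality for $d\ge4$. Since $|\Sigma_k|\mathsf T\ge\Sigma_k\mathsf T$, we get
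$$\Pi_0\mathsf T\ge\frac1{4\Lambda(d'+1)}\sum_{j\le d}\mathsf Q_j .$$
The $\mathsf Q_j$ have disjoint supports, so
$$\chi^2(\Pi_1\mathsf T\,\|\,\Pi_0\mathsf T)\le(d'+1)\sum_j\tilde c_j^2\le\frac1{4M}.$$
The two laws of $\tilde G$ are therefore within total variation distance $\frac12\sqrt{e^{1/4}-1}<1/3$.

**Step 3: The endpoints are separated.** The prior means of $V^-$ differ by
$$\delta_n=\frac{\kappa Mc_0}{2\Lambda n}\ge\frac{c\,n^{-\gamma-C\epsilon}}{\log^5n}.$$
Under each prior, $V^-$ has standard deviation at most $n^{-1/2}$. Choose $\epsilon_0$ so that $\gamma+C\epsilon_0<1/2$. For large $n$, $V^-$ is then within $\delta_n/4$ of its prior mean with probability at least $0.9$.

By Step 2, under at least one prior any estimator is at distance $\delta_n/2$ or more from the prior mean with probability at least $1/3$. Under that prior its error is at least $\delta_n/4$ with probability at least $1/5$. ∎

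## B.5 Proofs of Theorems 4.4 and 4.5

**Lemma B.3** (Hiding whether a set is empty). *Suppose $\chi^2(\mathsf P_1\|\mathsf P_0)\le v$ with $v\ge1$. Let $h\ge2$, $d\ge1$ and $N\ge e^3vh^2d^3$ be integers. Given $k$, mark a uniform $k$-subset of $N$ coordinates. Independently draw marked coordinates from $\mathsf P_1$ and the others from $\mathsf P_0$. There are laws $\pi_0,\pi_1$ for $k$, with $\pi_0(0)\ge1-7/h$ and $\pi_1(0)=0$, whose observation laws are within total variation distance $e^{-d}$.*

*Proof.* Lagrange interpolation at the points $\{1\}\cup\{hj^2:1\le j\le d\}$ gives weights $w_x$ with $p(0)=\sum_xw_xp(x)$ for all polynomials $p$ of degree at most $d$. We have $w_1=\prod_jhj^2/(hj^2-1)>0$ and
$$|w_{hj^2}|=\frac1{hj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{hj^2}.$$
The negative part $w^-$ thus has total mass $\xi\le7/h$. The probability measures $\pi_0=(\delta_0+w^-)/(1+\xi)$ and $\pi_1=w^+/(1+\xi)$ have the required masses at zero, and their first $d$ moments agree.

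Let $\phi=d\mathsf P_1/d\mathsf P_0-1$. Given $k$, the observation has density
$$\sum_l\frac{\binom kl}{\binom Nl}\sum_{|I|=l}\prod_{i\in I}\phi_i$$
with respect to $\mathsf P_0^{\otimes N}$. Terms with $l\le d$ cancel between the two mixtures. Put $k_*=hd^2$. By orthogonality, the squared $L^2$ distance between the mixture densities is at most
$$\sum_{d<l\le k_*}\frac{\binom{k_*}l^2v^l}{\binom Nl}\le\sum_{l>d}\Big(\frac{evk_*^2}{lN}\Big)^l\le\sum_{l>d}e^{-2l}\le e^{-2d}.\qquad∎$$

In both proofs below, fix $h$ and take $d=\lceil2\log n\rceil$ and $N=\lceil e^3vh^2d^3\rceil$. The number $v$ will not depend on $n$, so $N=O(\log^3n)=o(\Delta)$. For at most $n$ independent copies of the experiment in Lemma B.3, the total variation distance is at most $1/n$.

We may clip any estimator to $[0,1]$. For two priors whose observation laws are at total variation distance $\mathrm{TV}$, it then satisfies
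$$\mathbb E_0|\hat V-V^-|+\mathbb E_1|\hat V-V^-|\ge\mathbb E_1V^--\mathbb E_0V^--\mathrm{TV}.\tag{4}$$

*Proof of Theorem 4.4.*

**Step 1: Construction.** Take $X\equiv0$ and all outcomes equal to one. A block consists of a clique on $N$ nodes, a hub, and a path of $S-1$ edges from the hub to a node of $\mathcal B$. When $S=1$, the hub itself belongs to $\mathcal B$. Join every unmarked clique node to the hub. Use $\lfloor n/(N+S)\rfloor$ independent blocks, marked according to $\pi_0$ or $\pi_1$. Remaining nodes are isolated and ineligible. All degrees are at most $N+1\le\Delta$.

Marked nodes are more than $S$ hops from $\mathcal B$, and all other nodes are within $S$ hops. So $\mathcal O_{t^*}$ is exactly the set of marked nodes. A block without marks contributes zero to (1). In a block with a mark, every clique node has $\ell_{i,t^*}\ge1-L\lambda$. Hence
$$\mathbb E_0V^-\le7/h,\qquad\mathbb E_1V^-\ge1-L\lambda-o(1).$$

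**Step 2: Lower bound.** The indicator of a recorded hub edge has law $\mathsf P_0=\mathrm{Bernoulli}(q)$ at an unmarked node and $\mathsf P_1=\delta_0$ at a marked node. Thus $\chi^2(\mathsf P_1\|\mathsf P_0)=q/(1-q)$. The rest of the data is independent of these indicators and the marks, with the same law under both priors. Lemma B.3 and (4) give $2\liminf_n\mathcal R_G\ge1-L\lambda-7/h$. Now let $h\to\infty$.

**Step 3: Upper bound.** Put $\bar\ell=1-L\lambda$. In (1), each $j\ne i$ gives a value of at most $\bar\ell$. Therefore
$$\ell_{i,t^*}=\min\{\ell_{i,t^*},\bar\ell\}+(y_i-\bar\ell)_+\mathbf 1\{i\in\mathcal O_{t^*}\}.$$
Estimate the average of the first term by $\bar\ell/2$, with error at most $\bar\ell/2$.

For the second term, apply Proposition 3.3 with $S$ in place of $R$. Take $a_i=(y_i-\bar\ell)_+\mathbf 1\{i\notin\mathcal B\}$, and let $\mathcal F_i$ be the paths from $i$ to $\mathcal B$ with between $1$ and $S$ edges. The error tends to zero uniformly because $n/\Delta^{S-1}\to\infty$. ∎

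*Proof of Theorem 4.5.* Use the instance (3) with $n_0=\lceil n/h\rceil$ anchors. Divide the other nodes into cliques of $N$ sources, leaving fewer than $N$ isolated. Mark each clique independently according to $\pi_0$ or $\pi_1$, and join each marked source to an independent uniform anchor.

A clique without marks is disconnected from the anchors. In a clique with a mark, every source is within two hops of an anchor. Hence
$$\mathbb E_0V^-\le7/h,\qquad\mathbb E_1V^-\ge(1-1/h)(1-2L\lambda)-o(1).$$

Put $p=\zeta/n$. The recorded edges from an unmarked source to the anchors have law $\mathsf P_0=\mathrm{Bernoulli}(p)^{\otimes n_0}$. For a marked source, the law $\mathsf P_1$ replaces one uniformly chosen coordinate by a $\mathrm{Bernoulli}(q)$ variable. For large $n$,
$$\chi^2(\mathsf P_1\|\mathsf P_0)=\frac{(q-p)^2}{n_0\,p(1-p)}\le\frac{2h}{\zeta}.$$
All other recorded pairs are independent of these and have the same law under both priors. So Lemma B.3 gives $\mathrm{TV}\le1/n$.

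It remains to enforce the degree bound. Sources have degree at most $N$. Given the marks, each anchor's degree is binomial with mean at most $h$. The probability that some anchor has degree above $\Delta$ is therefore at most $nh^\Delta/\Delta!=o(1)$. Conditioning on the degree bound changes each prior by $o(1)$ in total variation. Applying (4) and then letting $h\to\infty$ completes the proof. ∎
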